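# A Short Proof of Kearfott's Theorem on Linear Programming Preconditioners for the Interval Gauss-Seidel Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kearfott computes a preconditioner row for the interval Gauss-Seidel method from a linear program. The program is feasible exactly when the relevant column of the interval matrix has an entry that excludes zero. Suppose that the step is based at the midpoint of the box and carried out in exact interval arithmetic. His theorem then gives two alternatives for an optimal solution. If the resulting numerator contains zero, no row whose denominator excludes zero gives a narrower Gauss-Seidel interval. Otherwise, the step removes more than half of the current coordinate interval.

We give a short, self-contained proof. One substitution rewrites the linear program exactly in terms of the preconditioner row, and one chain of inequalities then treats all of its optimal solutions at once. The chain also supplies a normalization that the original argument does not check. When the optimal value is zero, the computed row may need rescaling, which leaves the Gauss-Seidel step unchanged.

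**AMS Subject Classification:** Primary: 65H10; Secondary: 65G40, 90C05

**Key Words:** interval arithmetic, Gauss-Seidel method, preconditioners, linear programming, interval Newton method

## 1. *Introduction and Motivation.*

We are concerned with the following question.

> *Given an $n$ by $n$ interval matrix $\boldsymbol A$, a real vector $F$, a box $\boldsymbol X$, a point $M\in\boldsymbol X$ and an index $i$, for which real row vector $Y$ does the equation*
> $$YF+(Y\boldsymbol A)(X-M)=0,\qquad X\in\boldsymbol X, \tag{1.1}$$
> *solved for $x_i$ in interval arithmetic, give the narrowest interval?*

The question arises in interval Newton methods such as that of Hansen and Sengupta [3]. There, $\boldsymbol A$ encloses the Jacobian matrix of a nonlinear system over $\boldsymbol X$, $F$ is the residual at $M$, and $Y$ is one row of the preconditioner.

Solving (1.1) produces a quotient of two intervals. Kearfott [5] proposed minimizing the width of the numerator while holding the left endpoint of the denominator at $1$. He called the result a *C-preconditioner*, and justified it in two stages. Theorem 3.5 of [5] says that such a row gives a quotient of least width, provided its numerator contains zero. Theorem 3.6 says that, when $M$ is the midpoint of $\boldsymbol X$, the row can be read from any solution of a certain linear program. Theorem 3.7 adds a feasibility criterion. The method is developed further in [6] and [7], and Hladík [4] gives linear programs for optimal preconditioners of parametric systems.

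The delicate stage is the second. The linear program writes $Y$ as a difference $S-T$ of nonnegative vectors, but nothing makes these the positive and negative parts of $Y$. The proof in [5] therefore has two branches, according to whether $S$ and $T$ have overlapping supports. The overlapping branch uses subdistributivity and a second comparison of feasible sets. It bounds the objective, but does not check that the denominator is still normalized.

Here we make the overlap $E=\min\{S,T\}$ a variable. The constraints then show directly that overlap can only add to the cost and raise the denominator. The two branches, the appeal to subdistributivity and the missing normalization are all replaced by the single line (3.5). We prove all three of Kearfott's theorems from the definitions of the interval operations, quoting no lemma from [5] and no theorem of linear programming.

The optimization problems and the results are Kearfott's, and our Theorem 3.1 is a condensed form of his first stage. Splitting a free variable is a textbook device [8], and normalizing a denominator by scaling is the idea behind the transformation of Charnes and Cooper [2]. We recall that [6] and [7] also discuss, following Novoa, when the split variables are complementary. We have not had the full texts of [4], [6] and [7] at hand, so our line-by-line comparison is with [5] only. What we offer is the shorter argument, and we claim no priority for its individual ingredients.

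Section 2 fixes notation and records the substitution. Section 3 contains the theorems and their proofs. Section 4 shows by example that their qualifications are needed, and Section 5 sums up.

## 2. *Notation and Underlying Results.*

Boldface denotes intervals and arrays of intervals. Intervals are compact, and an operation on intervals returns the set of all results of that operation on their members (see [1]). We write
$$w([c,d])=d-c,\qquad |[c,d]|=\max\{|c|,|d|\}=\max\{-c,d\}.$$
Inequalities, maxima and minima of vectors are taken componentwise. We put $Y^+=\max\{Y,0\}$ and $Y^-=\max\{-Y,0\}$.

The box $\boldsymbol X$ has components $\boldsymbol x_j=[l_j,u_j]$ of width $w_j$, and $M$ has components $m_j$. The index $i$ is fixed throughout. Let $A_j$ and $B_j$ be the column vectors of left and right endpoints in column $j$ of $\boldsymbol A$, and let $D_j=B_j-A_j\ge0$. The $j$-th entry of $Y\boldsymbol A$ is
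$$\boldsymbol G_j(Y)=[c_j(Y),d_j(Y)]=[\,Y^+A_j-Y^-B_j,\ \ Y^+B_j-Y^-A_j\,]. \tag{2.1}$$

Call $Y$ *admissible* if $0\notin\boldsymbol G_i(Y)$, and *normalized* if $c_i(Y)=1$. For admissible $Y$, the Gauss-Seidel step is
$$\overline{\boldsymbol x}_i(Y)=m_i-\frac{\boldsymbol N(Y)}{\boldsymbol G_i(Y)},\qquad \boldsymbol x_i^\dagger(Y)=\boldsymbol x_i\cap\overline{\boldsymbol x}_i(Y),$$
where
$$\boldsymbol N(Y)=YF+\sum_{j\ne i}\boldsymbol G_j(Y)\,(\boldsymbol x_j-m_j).$$
(In [5] this sum is printed with a minus sign. Everything below holds with either sign.) We set $W(Y)=w(\boldsymbol N(Y))$.

Multiplying $Y$ by a real $\lambda\ne0$ multiplies each $\boldsymbol G_j(Y)$, and hence $\boldsymbol N(Y)$, by $\lambda$. Thus
$$W(\lambda Y)=|\lambda|\,W(Y),\qquad \overline{\boldsymbol x}_i(\lambda Y)=\overline{\boldsymbol x}_i(Y). \tag{2.2}$$
In particular, dividing an admissible $Y$ by the endpoint of $\boldsymbol G_i(Y)$ nearest zero gives a normalized row $\widehat Y$ with the same step.

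If $m_j$ is the midpoint of $\boldsymbol x_j$, then $\boldsymbol G_j(Y)(\boldsymbol x_j-m_j)=|\boldsymbol G_j(Y)|\,[-w_j/2,\,w_j/2]$. Widths add, so when this holds for every $j\ne i$,
$$W(Y)=\sum_{j\ne i}w_j\,|\boldsymbol G_j(Y)|. \tag{2.3}$$

The substitution we need is the following.

**Lemma 2.1.** *The formulas $S=Y^++E$ and $T=Y^-+E$ give a bijection from the pairs of rows $(Y,E)$ with $E\ge0$ onto the pairs $(S,T)$ with $S,T\ge0$. Under it, $Y=S-T$ and, for every $j$,*
$$SA_j-TB_j=c_j(Y)-ED_j,\qquad SB_j-TA_j=d_j(Y)+ED_j.$$

*Proof of Lemma 2.1.* The inverse map is $Y=S-T$, $E=\min\{S,T\}$. For the identities, substitute for $S$ and $T$ and use (2.1). ∎

## 3. *The C-Preconditioner.*

A C-preconditioner row is a solution of
$$\text{minimize } W(Y)\quad\text{subject to}\quad c_i(Y)=1. \tag{3.1}$$
Let $\omega$ denote the infimum in (3.1). The first theorem is Theorem 3.5 of [5]. In it, $M$ may be any point of $\boldsymbol X$.

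**Theorem 3.1.**

*(i) An admissible row $Y$ minimizes $w(\overline{\boldsymbol x}_i)$ among admissible rows if and only if $\widehat Y$ minimizes it among normalized rows.*

*(ii) If $Y$ solves (3.1) and $0\in\boldsymbol N(Y)$, then $w(\overline{\boldsymbol x}_i(Y))=\omega\le w(\overline{\boldsymbol x}_i(Z))$ for every admissible $Z$.*

*(iii) If $Y$ is admissible and $0\notin\boldsymbol N(Y)$, then $\boldsymbol x_i^\dagger(Y)$ is empty or has width less than $\max\{m_i-l_i,\ u_i-m_i\}$.*

*Proof of Theorem 3.1.* Part (i) holds because $Y$ and $\widehat Y$ give the same step.

For (ii), note that $\boldsymbol N/[1,d]\supseteq\boldsymbol N$ for any interval $\boldsymbol N$. Equality holds if $0\in\boldsymbol N$, since division by a number at least $1$ moves a point toward zero. Hence
$$w(\overline{\boldsymbol x}_i(Z))=w(\overline{\boldsymbol x}_i(\widehat Z))\ge W(\widehat Z)\ge\omega=W(Y)=w(\overline{\boldsymbol x}_i(Y)).$$

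In (iii), the compact interval $\overline{\boldsymbol x}_i(Y)$ misses $m_i$. So $\boldsymbol x_i^\dagger(Y)$ is empty or is a compact subinterval of $[l_i,m_i)$ or of $(m_i,u_i]$. ∎

*Remark 1:* Inadmissible rows give no bounded competitor. If $0\in\boldsymbol G_i(Z)$, the extended quotient is the whole line when $0\in\boldsymbol N(Z)$. When $0\notin\boldsymbol N(Z)$, it is empty if $\boldsymbol G_i(Z)=[0,0]$ and unbounded otherwise. Thus the inequality in (ii) holds for every row $Z$ that yields a nonempty $\overline{\boldsymbol x}_i$.

We turn to the linear program. Its unknowns are two rows $S,T\ge0$ and real numbers $v_j$, $j\ne i$. The problem is to
$$\text{minimize}\quad C=\sum_{j\ne i}w_jv_j \tag{3.2}$$
subject to
$$v_j\ge-(SA_j-TB_j),\quad v_j\ge SB_j-TA_j\quad(j\ne i),\qquad SA_i-TB_i=1. \tag{3.3}$$
This is problem (3.4) of [5], whose last $2n$ variables are the components of $S$ and $-T$. The next theorem contains Theorems 3.6 and 3.7 of [5].

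**Theorem 3.2.** *Let $m_j$ be the midpoint of $\boldsymbol x_j$ for each $j\ne i$. Take any optimal solution of (3.2)–(3.3), with cost $C^*$, and put $Y=S-T$ and $\gamma=c_i(Y)$. Then*
$$\gamma\ge1,\qquad W(Y)=C^*=\omega,$$
*and $Y/\gamma$ solves (3.1). If $\omega>0$, then $\gamma=1$, so $Y$ itself solves (3.1).*

*Moreover, for any $M$, the program is feasible if and only if some entry in column $i$ of $\boldsymbol A$ excludes zero.*

*Proof of Theorem 3.2.* By Lemma 2.1, the constraints are equivalent to
$$E\ge0,\qquad v_j\ge|\boldsymbol G_j(Y)|+ED_j\quad(j\ne i),\qquad c_i(Y)=1+ED_i. \tag{3.4}$$
Every normalized row $Z$ satisfies (3.4) with $E=0$ and $v_j=|\boldsymbol G_j(Z)|$, and by (2.3) its cost is $W(Z)$. Hence $C^*\le\omega$. At the given optimum, (3.4) and (2.3) show that $\gamma\ge1$ and $W(Y)\le C^*$. Since $Y/\gamma$ is normalized,
$$\boxed{\ \omega\ \le\ W(Y/\gamma)\ =\ W(Y)/\gamma\ \le\ W(Y)\ \le\ C^*\ \le\ \omega.\ } \tag{3.5}$$
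Equality therefore holds throughout. In particular $\omega/\gamma=\omega$, so $\gamma=1$ if $\omega>0$.

For feasibility, suppose that the $k$-th entry of column $i$ excludes zero. Then the $k$-th unit row is admissible, and its normalization satisfies (3.4) as above. If instead every entry contains zero, then $c_i(Y)\le0$ for all $Y$, and (3.4) cannot hold. ∎

Since $Y$ and $Y/\gamma$ give the same step, and their numerators contain zero together, the two theorems combine into the main result.

**Corollary 3.3.** *Let $M$ be the midpoint of $\boldsymbol X$, and let $Y=S-T$ come from any optimal solution of (3.2)–(3.3). Then $Y$ is admissible. If $0\in\boldsymbol N(Y)$, then $\overline{\boldsymbol x}_i(Y)$ has width $C^*$, which is the least width given by any admissible row. If $0\notin\boldsymbol N(Y)$, then $\boldsymbol x_i^\dagger(Y)$ is empty or has width less than $w_i/2$.*

*Remark 2:* Kearfott reports that overlap seldom occurred in his computations, and (3.4) shows why. Under the hypotheses of Theorem 3.2, suppose $\omega>0$. Then $\gamma=1$ gives $ED_i=0$. Also,
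$$W(Y)=C^*\ge W(Y)+\sum_{j\ne i}w_j\,ED_j$$
gives $ED_j=0$ whenever $w_j>0$. So the $k$-th components of $S$ and $T$ can both be positive only if row $k$ of $\boldsymbol A$ has entries of zero width in column $i$ and in every column $j$ with $w_j>0$.

## 4. *Some Examples of the C-Preconditioner.*

In both examples, $n=2$, $i=1$, $\boldsymbol x_1=\boldsymbol x_2=[-1,1]$, $M=0$, and
$$\boldsymbol A=\begin{bmatrix}[1,2]&[0,0]\\ [1,1]&[1,1]\end{bmatrix}.$$
Then $W(Y)=2|y_2|$. Thus $\omega=0$, and $(1,0)$ is the only solution of (3.1).

*Problem 1. An optimal solution that needs rescaling.*

The point $S=(3,0)$, $T=(1,0)$, $v_2=0$ satisfies (3.3) at zero cost, so it is optimal. It gives $Y=(2,0)$ and $\boldsymbol G_1(Y)=[2,4]$, so $Y$ attains the value $\omega$ but violates the constraint in (3.1). Read literally, Theorem 3.6 of [5] asserts that $Y$ itself always solves (3.1). The division by $\gamma$ in Theorem 3.2 is therefore a necessary correction. It is needed only when $\omega=0$, and it has no effect on the step.

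*Problem 2. A numerator that excludes zero.*

Take $F=(10,0)^T$. The row $(1,0)$ has numerator $[10,10]$ and gives $\overline{\boldsymbol x}_1=[-10,-5]$, of width $5$. The row $(0,1)$ gives $\overline{\boldsymbol x}_1=[-1,1]$, of width $2$. So the condition $0\in\boldsymbol N(Y)$ cannot be removed from Theorem 3.1(ii). The other alternative applies here: for the row $(1,0)$, the interval $\boldsymbol x_1^\dagger$ is empty.

## 5. *Summary, Conclusions, and Future Work.*

In the variables $(Y,E)$ and with midpoint base, Kearfott's linear program is problem (3.1) with nonnegative multiples of $E$ added to the cost and to the required left endpoint of the denominator. Neither addition can lower the minimum, and (3.5) records this. The link with the Gauss-Seidel width is the inclusion $\boldsymbol N/[1,d]\supseteq\boldsymbol N$.

As in [5], the optimality statement concerns the width of $\overline{\boldsymbol x}_i$ before intersection with $\boldsymbol x_i$, and it requires a numerator containing zero. Lemma 2.1 needs neither that condition nor the midpoint assumption. It may therefore be useful for the splitting preconditioners of [5, Section 4], whose linear programs use the same pair $S,T$. We have not analyzed those here.
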